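\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[sort,compress]{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\providecommand{\norm}[1]{\lVert#1\rVert}

\title{\LARGE \bf Digital Neural Network Adaptive Controllers:\\ The Tradeoff Between Memory and Settling Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much memory a digital Neural Network (NN) adaptive controller needs in order to recover quickly from abrupt changes. The matched uncertainty is a sigmoid network with $n$ inputs and $N\ge n$ neurons, and its input is set by the command. The noise bound is a small fixed multiple of the tracking tolerance $\eps$. By settling time we mean the worst case number of samples, per change, at which the error exceeds $\eps$. A controller is any deterministic machine with bounded output and $\beta$ words of memory, each of $\log(1/\eps)$ bits. We let $\eps\to0$.

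We begin with an estimation problem and prove a lower bound that holds for every update rule. We then design a key--value working memory and carry both results to the closed loop. For every known hidden layer in general position with $n\ge11$, unrestricted commands and a plant of small enough order, the optimal settling time is
\[
\eps^{-2+\Theta(\beta/(nN))}\qquad (8N\le\beta\le nN).
\]
Order $nN$ words suffice for a polylogarithmic settling time, and this many are necessary even on an arbitrarily small open operating region. If the hidden layer is also unknown and $n\ge21$, order $n^2N$ words are necessary. This is $n$ times the number of weights.
\end{abstract}

\section{Introduction}

People adjust to a new situation after a few experiences, and they do so with a working memory of very limited capacity \cite{cowan}. An engineer who wants the same ability in a feedback system faces a question of capacity as well. A controller that stores all of its past data can learn quickly. A controller that stores only its current weights is cheaper, but may learn slowly. We would like to know what lies between the two.

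Muthirayan and Khargonekar \cite{mk} attached an external working memory, modeled on the Neural Turing Machine \cite{ntm}, to a NN adaptive controller. They proved that the closed loop is bounded under finitely many abrupt changes. They also proved that memory improves estimation, assuming that the memory read tracks the true hidden layer. Their evidence for a shorter closed loop settling time came from simulations. Their work raises three questions. Does memory give something that no learning rate or update law can give? How large must it be? What should it store?

We answer these questions, up to constant factors in the size of the memory, for sampled control with a known hidden layer of $N$ neurons and $n$ inputs. With order $N$ words, a gradient law with a dead zone \cite{gs} makes $O(\eps^{-2})$ prediction errors larger than $\eps$. {\em We show that $\beta$ words lower the exponent $2$ by an amount of order $\beta/(nN)$, and that no architecture does better.} The gain is attained by storing $N$ coarsely rounded hidden layer vectors as keys. The critical size $nN$ is that of the hidden weight matrix. For a wide network it is far below the order $N^2$ used by least squares. The lower bound is for deterministic controllers, noise proportional to $\eps$, and network inputs set freely by the command. It holds as $\eps\to0$ for every layer in general position with $N\ge n\ge11$, provided the plant order is small enough. We also treat an unknown hidden layer, as in \cite{mk}. On a bounded region, and for $n\ge21$, we find the memory needed for fast settling up to a factor of order $\log(1/\eps)$.

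Recorded data have long been used to speed up adaptation, for example in concurrent learning \cite{cj}. Lower bounds on memory come mainly from learning theory. Raz \cite{raz} proved one for parities, and Beame et al.\ \cite{boy} for polynomials over finite fields. Brown et al.\ \cite{bbs} showed that memory can have to scale as model size times input size for natural classes, including sparse networks, when the number of samples is nearly minimal. Quadratic memory bounds for linear regression are given in \cite{dks,ssv,oai}; in \cite{oai}, $O(d^2)$ bits force $\Omega(d\log(1/\eps))$ Gaussian samples in dimension $d$.

Closest to our lower bound is the work of Blanchard \cite{bla} on convex feasibility. There, subquadratic memory forces a number of queries that is a power of $1/\eps$, provided $\eps\ge e^{-d^{o(1)}}$. At higher accuracy, the bound of Yu and Blanchard \cite{yb} is polylogarithmic in $1/\eps$ for fixed $d$. These results concern other problems and have explicit dependence on the dimension, and ours do not subsume them. What is new here is a lower bound that stays a power of $1/\eps$ for a fixed network as $\eps\to0$, holds for each layer in general position, and is matched over the whole range of memory sizes in the sense above.

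Section \ref{sec:arch} defines the control problem. Section \ref{sec:est} gives the lower bound for estimation. Section \ref{sec:alg} presents the working memory, the controller and the closed loop theorems. Section \ref{sec:disc} discusses their meaning and their limits. The proofs are in the appendices.

\section{Finite Memory Control Architecture}
\label{sec:arch}

We consider model reference control of a linear plant with a scalar matched uncertainty. Once the base controller has matched the reference model, the sampled tracking error $e_t\in\R^m$ obeys
\begin{equation}
e_{t+1}=Ae_t+B\big(u_t+f_t(z_t)+w_t\big),\quad e_0=0.
\label{eq:plant}
\end{equation}
Here $u_t$ is the adaptive input, $z_t\in\R^n$ is the measured operating point, and $w_t$ collects the disturbance and the NN approximation error. The controller measures $\tilde e_t=e_t+w'_t$. A continuous time plant gives \eqref{eq:plant} when its inputs are held between samples. An {\it abrupt change} is a time $t$ with $f_{t+1}\ne f_t$.

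The function $f_t$ has the form $W^T\sigma(V^Tz+b)$, where $\sigma$ is the logistic sigmoid, $V=[v_1,\dots,v_N]\in\R^{n\times N}$ and $\norm{W}_1\le1$. Thus $|f_t|\le1$. We consider two classes. In $\F_1$ the hidden layer $\phi(z)=\sigma(V^Tz+b)$ is fixed and known, and only $W$ is unknown. In $\F_2$ all weights are unknown, and the entries of $V$ and $b$ lie in $[-1,1]$.

\begin{assumption}
\label{ass:plant}
{\it (i) $A$ is Schur stable and $B\ne0$. (ii) The command can produce any sequence $z_t$ in a given region $X\subseteq\R^n$. (iii) The noises are arbitrary subject to $|w_t|,\norm{w'_t}\le\delta:=c_0\eps$. Here $c_0$ is fixed with $0<c_0\le1/(64\Gamma\Gamma')$, where
\[
\Gamma=\sum_{j\ge0}\norm{A^jB},\qquad \Gamma'=2+\frac{1+\norm A}{\norm B}.
\]}
\end{assumption}

\begin{definition}
{\it An $M$-bit controller consists of an initial state $\xi_0\in\{0,1\}^M$ and arbitrary maps
\[
(\xi_{t+1},u_t)=\mathcal C_t(\xi_t,z_t,\tilde e_t)\in\{0,1\}^M\times[-1,1].
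\]}
\end{definition}

The state $\xi_t$ holds everything that is carried between samples, including the NN weights and any external memory. The maps may depend on time, on $\eps$, on the plant and on the class of uncertainties. Computation is free. Hence the definition covers every learning rate schedule and every deterministic read and write mechanism. A larger fixed bound on $|u_t|$ would change only our constants.

\begin{definition}
{\it The settling time of a controller is the least $T$ such that every run with $J<\infty$ abrupt changes satisfies
\[
\#\{t:\norm{e_t}>\eps\}\le(J+1)T.
\]
Its infimum over all $M$-bit controllers is $T^*(\eps,M)$.}
\end{definition}

We count the total time outside the tolerance band because the last exit time cannot be bounded. The command may visit a new operating point arbitrarily late.

{\it Notation}: Logarithms are to base 2, and $\beta=M/\log(1/\eps)$ is the number of {\it words}. We write $\norm\cdot$ for the Euclidean or operator norm, $\norm\cdot_F$ for the Frobenius norm, $\mathbf e_j$ for a coordinate vector and $\vol$ for Lebesgue measure. The positive constants $c$ and $C$ may change from line to line. They may depend on the plant, $c_0$, the class and $X$, but never on $\eps$, $M$ or the controller.

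\section{Working Memory Requirements for Estimation}
\label{sec:est}

We first remove the plant. At time $t$ an {\it $M$-bit estimator} sees $z_t$ and predicts $\hat y_t$ as a function of $(t,\xi_t,z_t)$. It then receives $y_t$ with $|y_t-f_t(z_t)|\le\delta$, and computes $\xi_{t+1}$ from $(t,\xi_t,z_t,y_t)$. Given a tolerance $h$, step $t$ is a {\it miss} if $|y_t-\hat y_t|\ge h$.

The lower bound rests on finding many independent linear regressions inside one network.

\begin{definition}
\label{def:groups}
{\it A class $\F$ on $X$ contains $G$ groups of size $d$ at scale $\kappa>0$ if there are points $z(i,\chi)\in X$, numbers $o(i,\chi)$ and functions $f^\theta\in\F$ such that
\[
\big|f^\theta(z(i,\chi))-o(i,\chi)-\kappa\,\chi^T\theta_i\big|\le\delta/2
\]
for all $i\le G$, all $\chi\in[-1,1]^d$ and all $\theta=(\theta_1,\dots,\theta_G)\in(\R^d)^G$ with $\norm\theta\le4$.}
\end{definition}

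\begin{assumption}
\label{ass:gp}
(General position) {\it $N\ge n\ge11$, and any $n$ of the vectors $v_1,\dots,v_N$ are linearly independent.}
\end{assumption}

The independence condition holds for almost every $V$.

\begin{lemma}
\label{lem:groups}
{\it The following hold for all small $\delta>0$.

(a) Under Assumption \ref{ass:gp}, $\F_1$ on $\R^n$ contains $\lfloor N/(n-1)\rfloor$ groups of size $n-2$ at a scale independent of $\delta$. The points used have norm $O(\log(1/\delta))$.

(b) Under Assumption \ref{ass:gp}, $\F_1$ on any $X$ with nonempty interior contains as many groups of the same size at scale $c\sqrt\delta$.

(c) Let $N\ge n\ge21$ and $d=\lfloor(n-3)/2\rfloor$. Then $\F_2$ on any $X$ with nonempty interior contains $d\lfloor N/(d+1)\rfloor$ groups of size $d$ at scale $c\sqrt\delta$. The functions used all have the same outer weights.}
\end{lemma}

The proof is in Appendix A. We can now state the lower bound.

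\begin{theorem}
\label{thm:est}
{\it Suppose $\F$ contains $G$ groups of size $d\ge9$ at scale $\kappa$, and put
\begin{equation}
D=G\left\lfloor (d-6)^2/8\right\rfloor .
\label{eq:D}
\end{equation}
For every $h>0$ and every $M$-bit estimator there are a fixed $f\in\F$ and admissible data $(z_t,y_t)$ on which each of the first
\begin{equation}
T=\left\lfloor c\,\big((\kappa/h)^D\,2^{-M}\big)^{2/(D+2)}\right\rfloor
\label{eq:T}
\end{equation}
steps is a miss. The constant $c>0$ depends only on $G$ and $d$.}
\end{theorem}

The proof is in Appendix B, and its idea is as follows. To each memory state we attach the set of parameters under which that state can be reached by a run of misses. We keep a thin slab of parameters mostly inside this set. Revealing one of the equations of the slab loses none of it, and causes a miss unless the estimator predicts the answer. If the estimator predicts all the answers, we shift the slab by about $h/\kappa$. The loss is quadratic in the shift, unless the covered fraction of the slab has a sharp peak. The main step, Lemma \ref{lem:trap}, shows that an arbitrary set can create a sharp peak for only a small set of slab orientations. So one orientation works for all $2^M$ states.

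Several ingredients have precedents. Raz \cite{raz} attaches affine subspaces to memory states. A hidden matrix too large to store is used in \cite{mssv,bla}, and \cite{mns} avoids the few directions that a memory does retain. The Fourier estimate is of the kind used for the smoothness of projections \cite{ps}. Passing to a densest cell in order to obtain a spread distribution follows an idea used in \cite{alwz} for set systems and in \cite{wz} for convex sets.

\section{Key--Value Memory and Control Algorithm}
\label{sec:alg}

We now design a memory for $\F_1$, place it in the loop, and state the closed loop results.

\subsection{External Working Memory}

Fix integer powers of two $h\le r\le1$. The parameter $r$ is the resolution of the keys. Let $\bar\phi_t$ and $\tilde\phi_t$ be $\phi(z_t)$ with its entries rounded down to multiples of $h/8$ and of $r$, respectively. Note that $\bar\phi_t$ determines $\tilde\phi_t$. Put
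\begin{align*}
\gamma&=\frac1{4N(N+1)^2}, & T_1&=N\log\frac{\sqrt N}{r},\\
\Delta&=\frac{\gamma h^2}{16N}, & T_0&=\Big\lfloor T_1+\frac{4(1+9T_1)r^2}{\gamma h^2}\Big\rfloor .
\end{align*}
We write $[\cdot]$ for clipping to $[-1,1]$ followed by rounding toward zero to a multiple of $\Delta$.

The memory has $N$ slots. Slot $i$ holds a key $K_i\in\R^N$ and a value $\mu_i\in\R$. The keys are the columns of an invertible matrix $K$. Initially $K=rI$ and $\mu=0$. We call the vectors $r\mathbf e_l$ {\it blank} keys.

{\it Memory Read:} The address and the prediction are
\begin{equation}
a_t=K^{-1}\bar\phi_t,\qquad \hat y_t=a_t^T\mu .
\label{eq:read}
\end{equation}

{\it Memory Write:} The memory changes only after a miss.
\begin{enumerate}
\item If $|(K^{-1}\tilde\phi_t)_i|>2$ for some $i$, put $(\tilde\phi_t,[y_t])$ in one such slot $i$. Then, as long as $|(K^{-1}r\mathbf e_l)_j|>2$ for some $l$ and $j$, put $(r\mathbf e_l,0)$ in slot $j$.
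\item Otherwise set $\mu\leftarrow[\mu+\gamma(y_t-\hat y_t)a_t]$.
\end{enumerate}

{\it Forgetting:} When $T_0+1$ misses have occurred since the memory was last initialized, initialize it again.

The exchange rule in step 1 is the barycentric spanner construction of Awerbuch and Kleinberg \cite{ak}. The keys act as a coarse preconditioner for the gradient step.

\begin{lemma}
\label{lem:upper}
{\it Let the hidden layer be arbitrary, let $f_t\in\F_1$ have $J$ abrupt changes, and suppose $|y_t-f_t(z_t)|\le h/8$. Then this estimator has at most
\[
(J+1)(T_0+1)\le C(J+1)(r/h)^2\log(2/r)
\]
misses. It uses at most $nN\log(1/r)+(2N+2)\log(1/h)+C$ bits.}
\end{lemma}

The proof is in Appendix C.

\subsection{Control Algorithm}
\label{sec:law}

Let $h$ be the largest power of two not exceeding $\eps/(4\Gamma)$, and let $B^+=B^T/\norm B^2$. The control input is
\begin{equation}
u_t=-\operatorname{sat}(\hat y_t),
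\label{eq:law}
\end{equation}
where $\operatorname{sat}$ clips to $[-1,1]$. The controller keeps $\bar\phi_t$ for one sample. It also keeps $s_t$, which is $B^+A\tilde e_t+u_t$ rounded to a multiple of $\delta$. At the next sample it forms
\begin{equation}
y_t=B^+\tilde e_{t+1}-s_t
\label{eq:label}
\end{equation}
and performs the write before the next read. Since $A$ is stable and $u_t$ and $f_t$ are bounded, $e_t$ is bounded under any number of changes. The issue is how long it stays outside the band.

\subsection{Performance Theorems}

Inserting the groups of Lemma \ref{lem:groups} in \eqref{eq:D} gives
\begin{align*}
D_1&=\Big\lfloor\frac N{n-1}\Big\rfloor\Big\lfloor\frac{(n-8)^2}8\Big\rfloor,\\
D_2&=d\Big\lfloor\frac N{d+1}\Big\rfloor\Big\lfloor\frac{(d-6)^2}8\Big\rfloor,\quad d=\Big\lfloor\frac{n-3}2\Big\rfloor .
\end{align*}
In the ranges of that lemma, $D_1=\Theta(nN)$ and $D_2=\Theta(n^2N)$ with absolute constants. As $n$ and $N/n$ grow, $D_1\sim nN/8$ and $D_2\sim n^2N/32$.

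\begin{theorem}
\label{thm:main}
{\it Consider the class $\F_1$ under Assumption \ref{ass:plant}. The following hold for all small $\eps$, uniformly in $M=\beta\log(1/\eps)$.

(i) For any layer with $N\ge4$, any $X$ and any $\beta\ge4N$, the controller \eqref{eq:read}--\eqref{eq:label} with a suitable $r$ gives
\[
T^*(\eps,M)\le C\log^2(1/\eps)\;\eps^{-2\max\{0,\;1-\frac{\beta-4N}{nN}\}}.
\]

(ii) Under Assumption \ref{ass:gp}, if $X=\R^n$, then
\[
T^*(\eps,M)\ge c\,\eps^{-2\frac{D_1-m-\beta}{D_1+2}}-1.
\]
Operating points of norm $O(\log(1/\eps))$ suffice for this.

(iii) Under Assumption \ref{ass:gp}, if $X$ has nonempty interior, then
\[
T^*(\eps,M)\ge c\,\eps^{-\frac{D_1-2m-2\beta}{D_1+2}}-1.
\]

(iv) In case (ii) or (iii), suppose the stated lower bound $\tau$ is positive. Then every $M$-bit controller has an infinite run in which the changes are at least $\tau$ samples apart and $\max\{\norm{e_t},\norm{e_{t+1}}\}>\eps$ for every $t$.}
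\end{theorem}

\begin{corollary}
\label{cor}
{\it Consider $\F_1$ under Assumptions \ref{ass:plant} and \ref{ass:gp}, with $m\le\min\{N,D_1/4\}$. If $X=\R^n$ and $8N\le\beta\le nN$, then as $\eps\to0$
\[
2-\frac{C_*\beta}{nN}-o(1)\le\frac{\log(1+T^*)}{\log(1/\eps)}\le2-\frac{\beta}{nN}+o(1),
\]
where $C_*$ is an absolute constant. For any $X$ with nonempty interior, the infimum of those $\beta$ for which $T^*\le\eps^{-o(1)}$ lies between $D_1/4$ and $(n+4)N$. It is therefore $\Theta(nN)$.}
\end{corollary}

Next we let the hidden layer be unknown.

\begin{theorem}
\label{thm:hidden}
{\it Consider the class $\F_2$ under Assumption \ref{ass:plant}. Let $N\ge n\ge21$, and let $X$ be bounded with nonempty interior. For all small $\eps$,
\[
T^*(\eps,M)\ge c\,\eps^{-\frac{D_2-2m-2\beta}{D_2+2}}-1,
\]
even if the outer weights are known and equal to $1/N$. On the other hand, $T^*(\eps,M)\le C\log^2(1/\eps)$ once $M\ge2n^2N\log^2(1/\eps)$.}
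\end{theorem}

These results are proved in Appendix D.

\section{Discussion}
\label{sec:disc}

\subsection{Consequences for Design}

Under the hypotheses of Corollary \ref{cor} with $X=\R^n$, memory cannot be replaced by tuning. A controller with a small fraction of $nN$ words has an exponent close to $2$, whatever its update law. Beyond that, memory pays at a steady rate. Halving $r$ costs $nN$ bits and divides the factor $(r/h)^2$ in Lemma \ref{lem:upper} by four. In Theorem \ref{thm:main}(ii), dividing the lower bound by four costs $D_1+2$ bits.

The same quantities decide how frequent the abrupt changes may be. If the changes are much further apart than the bound in (i), our controller is in the band almost all the time. If they may come as often as the bound in (ii), every controller of that size can be kept out of the band half of the time, forever.

The architecture of \cite{mk} with $n_s$ slots carries about $(n+2+n_s)N$ numbers. Suppose it is implemented digitally with a fixed number of words per number, and suppose $n$ is large and $m\le N$. If the hidden weights change, as in the estimation model of \cite{mk}, then Theorem \ref{thm:hidden} shows that a settling time $\eps^{-o(1)}$ needs $n_s$ to be at least of order $n^2$. The working memory must then be much larger than the network it serves.

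\subsection{Scope of the Results}

The two exchange rates, $nN$ and $D_1+2$, differ by a factor that tends to 8, and we have not found the exact constant. On a bounded region our lower exponent starts near 1 rather than 2, so there we determine the order of the critical memory but not the whole curve. Theorem \ref{thm:hidden} leaves a gap of order $\log(1/\eps)$ in the memory.

The constants depend on the network and may be large, so the results describe the limit of high accuracy. The lower bounds do not cover small $n$, randomized or analog controllers, or a controller that can steer $z_t$ and so probe the network. The upper bounds hold along every run, and therefore also when $z_t$ is a function of the plant state.

\section{Conclusion}

We related the memory of a digital NN adaptive controller to its worst case settling time. For a known hidden layer in general position, under the conditions of Corollary \ref{cor}, the exponent of the settling time falls in proportion to the memory, on the scale of $nN$ words. A key--value memory of rounded hidden layer vectors attains this rate up to a constant factor. For an unknown hidden layer, fast settling needs at least order $n^2N$ words. The exact constant and the case of randomized controllers remain open.

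\section*{Appendix A: Proof of Lemma \ref{lem:groups}}

{\it Part (a).} Let $G=\lfloor N/(n-1)\rfloor$. Choose disjoint sets $I_1,\dots,I_G$ of $n-1$ neurons each, and a neuron $j_i\in I_i$. We index the entries of $\theta_i$ and $\chi$ by $I'_i=I_i\setminus\{j_i\}$.

By Assumption \ref{ass:gp} we can choose $z^0_i$, $\bar g_i\ne0$ and $g_{ij}$, $j\in I'_i$, in $\R^n$ such that, for all $l\in I_i$,
\[
v_l^Tz_i^0+b_l=0,\quad v_l^T\bar g_i=0,\quad v_l^Tg_{ij}=1_{\{l=j\}}.
\]
The same assumption gives $v_l^T\bar g_i\ne0$ for $l\notin I_i$. Put
\[
z(i,\chi)=z_i^0+\lambda\bar g_i+\sum_{j\in I'_i}\sigma^{-1}\big(\tfrac12+\tfrac14\chi_j\big)g_{ij}.
\]
The neurons outside $I_i$ saturate as $\lambda\to\infty$. Hence, uniformly in $\chi$,
\begin{equation}
\phi(z(i,\chi))=\phi^\infty_i+\tfrac14\sum_{j\in I'_i}\chi_j\mathbf e_j+O(e^{-c\lambda}),
\label{eq:sat}
\end{equation}
where $\phi_i^\infty$ has entries $1/2$ on $I_i$ and entries $0$ or $1$ elsewhere.

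Consider the $G\times G$ matrix whose $(i,i')$ entry is coordinate $j_{i'}$ of $2\phi_i^\infty$. It is the identity modulo 2, so it is invertible. Therefore
\begin{equation}
\{\phi_i^\infty\}_{i\le G}\cup\{\mathbf e_j\}_{j\in\bigcup_i I'_i}\ \text{ is linearly independent.}
\label{eq:indep}
\end{equation}
So there is a linear map $\theta\mapsto W(\theta)$ with $W(\theta)^T\phi_i^\infty=0$ and $W(\theta)_j=\theta_{ij}$ for all $i$ and $j\in I'_i$. Choose $\kappa>0$ such that $\norm{4\kappa W(\theta)}_1\le1$ whenever $\norm\theta\le4$, and put $f^\theta=4\kappa W(\theta)^T\phi$. By \eqref{eq:sat},
\[
f^\theta(z(i,\chi))=\kappa\chi^T\theta_i+O(e^{-c\lambda}).
\]
Taking $\lambda=C\log(1/\delta)$ and $o=0$ proves (a).

{\it A criterion for (b) and (c).} Let $f_\omega(z)$ be real analytic in $(\omega,z)$, with $f_\omega\in\F$ for $\omega$ near $0$. Fix directions $g_{ij}\in\R^n$, $d$ of them for each $i\le G$. Given points $z_1,\dots,z_G\in\R^n$, consider the map
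\[
\omega\mapsto\big(f_\omega(z_i),\ \partial_{g_{ij}}f_\omega(z_i)\big)_{i,j}\in\R^{G(d+1)}.
\]
We claim that if its derivative at $\omega=0$ is onto for some choice of points, then $\F$ on $X$ contains $G$ groups of size $d$ at scale $c\sqrt\delta$.

Indeed, some maximal minor of the derivative is a nonzero analytic function of the points. It cannot vanish on an open set, so we may take all $z_i$ in the interior of $X$. The map is then open at $0$. Hence there is $\kappa_0>0$ such that, for each $\norm\theta\le4$, some small $\omega(\theta)$ leaves the $G$ values unchanged and changes the directional derivatives by $\kappa_0\theta_{ij}$. Put
\[
z(i,\chi)=z_i+\rho\sum_j\chi_jg_{ij},\qquad o(i,\chi)=f_0(z(i,\chi)).
\]
By Taylor's theorem,
\[
f_{\omega(\theta)}(z(i,\chi))-o(i,\chi)=\kappa_0\rho\,\chi^T\theta_i+O(\rho^2),
\]
uniformly. The claim follows with $\rho=c\sqrt\delta$.

{\it Part (b).} Take $\omega=W$, the directions of part (a), and $z_i=z_i^0+\lambda\bar g_i$. The rows of the derivative are $\phi(z_i)$ and $\partial_{g_{ij}}\phi(z_i)$. As $\lambda\to\infty$ they tend to $\phi_i^\infty$ and $\mathbf e_j/4$. By \eqref{eq:indep} they are independent for large $\lambda$.

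{\it Part (c).} Name $2d+3\le n$ of the input coordinates $x_1,x_2$, $x'_0,\dots,x'_d$ and $x''_1,\dots,x''_d$. Let $H=\lfloor N/(d+1)\rfloor$. For $1\le k\le H$ and $0\le j\le d$, give neuron $(k,j)$ the argument
\[
x_1-\frac kH\,x_2+x'_j+\sum_{l=1}^d\omega_{kjl}\,x''_l .
\]
All other hidden weights and biases are zero, and all outer weights are $1/N$.

The groups are the pairs $(k,l)$. The point of group $(k,l)$ has $(x_1,x_2)=\lambda(k/H,1)$, $x'=(1,\dots,1)$ and $x''=\mathbf e_l$. Its directions are those of $x'_1,\dots,x'_d$. At this point and at $\omega=0$, neuron $(k',j)$ has argument $1+\lambda(k-k')/H$. As $\lambda\to\infty$, the rows of the derivative for this group therefore tend to
\[
\frac{\sigma'(1)}N\sum_{j=0}^d\mathbf e_{kjl}\quad\text{and}\quad\frac{\sigma''(1)}N\,\mathbf e_{kjl},\ \ 1\le j\le d.
\]
These are independent because $\sigma'(1)\sigma''(1)\ne0$. Different groups involve disjoint coordinates of $\omega$. So the criterion applies for large $\lambda$. $\blacksquare$

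\section*{Appendix B: Proof of Theorem \ref{thm:est}}

In this appendix constants depend only on $G$ and $d$. Let $k\ge1$ be an integer nearest to $(d-6)/4$, and put
\[
q=d-k,\qquad p=Gk,\qquad \ell=k+6.
\]
The integer $k(d-6-2k)$ is at most $(d-6)^2/8$ and within $1/2$ of it. Hence $D=p(q-\ell)>0$.

Split $\theta_i=(\alpha_i,\zeta_i)\in\R^q\times\R^k$, and write $\theta=(\alpha,\zeta)\in\R^{Gq}\times\R^p$. Let $\mathcal L$ be the set of block diagonal matrices $L$ with blocks $L_i\in\R^{k\times q}$ satisfying $\norm{L_i}_F\le1$. We regard $\mathcal L$ as a subset of $\R^{pq}$.

Put $\delta'=\min\{\delta/(2\kappa),p^{-1/2}\}$. Let $\alpha$ be uniform on the unit ball of $\R^{Gq}$. Let $\eta$ be independent of $\alpha$, with a smooth density compactly supported in $(-\delta',\delta')^p$. For a Borel set $S$ of parameters and $x\in\R^p$, define
\[
\Phi_S(L,x)=\Pr\big[(\alpha,L\alpha+x+\eta)\in S\big].
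\]
This is the fraction of a slab that is covered by $S$. It is smooth in $(L,x)$. We say that $S$ {\it traps} $L$ at level $\Lambda>0$ if
\begin{equation}
\nabla_x^2\Phi_S(L,x)\preceq-\Lambda I\quad\text{for some }\norm x\le2.
\label{eq:trap}
\end{equation}

\begin{lemma}
\label{lem:trap}
{\it For every Borel set $S$, the set $\mathcal T\subseteq\mathcal L$ that it traps at level $\Lambda$ satisfies $\vol(\mathcal T)\le C\Lambda^{-D/2}$. The constant does not depend on $S$ or on the law of $\eta$.}
\end{lemma}

{\it Proof}: The pairs $(L,x)$ that satisfy the inequalities in \eqref{eq:trap} form a compact set. So $\mathcal T$ is compact, and the lexicographically least such $x=x(L)$ is a Borel function on $\mathcal T$. We may assume that $\vol(\mathcal T)>0$.

Write $Z=(Z_1,\dots,Z_G)$ with $Z_i=[L_i\ x_i]\in\R^{k\times(q+1)}$. Let $\nu$ be the image of Lebesgue measure on $\mathcal T$ under $L\mapsto(L,x(L))$.

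{\it Step 1: a densest cell.} A {\it scaling} is a block diagonal matrix $R$ with blocks $R_i\in\R^{k\times k}$, all of whose singular values are at least $1$. Products of scalings are scalings. A {\it cell} with scaling $R$ and center $Z^0$ is a set
\[
Q=\{Z:\norm{R_i(Z_i-Z_i^0)}_F\le1\ \text{ for all } i\}.
\]
Each $L_i$ has $q$ columns, so $\nu(Q)\le C|\det R|^{-q}$. Since $\ell<q$, the number
\[
\Sigma=\sup_{R,Z^0}\ |\det R|^{\ell}\,\nu(Q)
\]
is finite. The support of $\nu$ is covered by $C$ cells with $R=I$, so $\vol(\mathcal T)\le C\Sigma$.

Fix $(R,Z^0)$ with $|\det R|^\ell\nu(Q)\ge\Sigma/2$. Let $s$ be the least singular value of $R$. Then $|\det R|\ge s^p$, and so
\begin{equation}
\vol(\mathcal T)\le C|\det R|^{\ell-q}\le Cs^{-D}.
\label{eq:vols}
\end{equation}
It remains to prove that $\Lambda\le Cs^2$.

{\it Step 2: the rescaled law is spread.} Draw $Z=(L,x)$ from $\nu$ conditioned on $Q$. Put $\tilde L=R(L-L^0)$, $\tilde x=R(x-x^0)$ and $\tilde Z_i=[\tilde L_i\ \tilde x_i]$, so that $\norm{\tilde Z_i}_F\le1$. If $\tilde Z$ lies in a given cell $Q'$ with scaling $R'$, then $Z$ lies in a corresponding cell with scaling $R'R$. The choice of $Q$ gives
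\begin{equation}
\Pr[\tilde Z\in Q']\le\frac{\Sigma\,|\det R'R|^{-\ell}}{\nu(Q)}\le2|\det R'|^{-\ell}.
\label{eq:spread}
\end{equation}

Let $\omega=(\omega_1,\dots,\omega_G)\in(\R^k)^G$ and $\langle\omega_i\rangle=(1+\norm{\omega_i}^2)^{1/2}$. Take $R'_i=(I+\omega_i\omega_i^T)^{1/2}$. Then $\det R'_i=\langle\omega_i\rangle$ and
\[
\norm{R'_iY}_F^2=\norm Y_F^2+\norm{\omega_i^TY}^2 .
\]
Fix $v\in\R^{Gq}$ and consider the event $\norm{\tilde L^T\omega-v}\le1$. On this event, each of $\tilde Z_i$ and $\omega_i^T\tilde L_i$ lies in a fixed unit ball. The scalar $\omega_i^T\tilde x_i$ lies in a fixed interval of length $2\norm{\omega_i}$. So the range of $(\tilde Z_i,\omega_i^T\tilde Z_i)$ can be cut into $C\langle\omega_i\rangle$ pieces of diameter at most 1. The event is thus covered by $C\prod_i\langle\omega_i\rangle$ cells with scaling $R'$. By \eqref{eq:spread}, its probability is at most $C\prod_i\langle\omega_i\rangle^{-k-5}$. Summing over a tiling of $\R^{Gq}$ by cubes of diameter 1, we obtain, for every $v$,
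\begin{equation}
\E\,e^{-\norm{\tilde L^T\omega-v}^2/2}\le C\prod_i\langle\omega_i\rangle^{-k-5}.
\label{eq:small}
\end{equation}

{\it Step 3: its projections are smooth.} For fixed $\alpha$, let $\pi_\alpha$ be the law of $\tilde L\alpha+\tilde x$ and let $\hat\pi_\alpha$ be its characteristic function. With $(\tilde L',\tilde x')$ an independent copy,
\[
|\hat\pi_\alpha(\omega)|^2=\E\,e^{\mathrm i\omega^T((\tilde L-\tilde L')\alpha+\tilde x-\tilde x')}.
\]
The average of this over a standard Gaussian $\alpha$ is at most $\E\exp(-\norm{(\tilde L-\tilde L')^T\omega}^2/2)$, which is bounded by \eqref{eq:small}. The uniform density on the unit ball is at most $C$ times the Gaussian density. Also $(1+\norm\omega^2)^2\le\prod_i\langle\omega_i\rangle^4$. Hence, for uniform $\alpha$,
\begin{align*}
&\E_\alpha\int_{\R^p}(1+\norm\omega^2)^2|\hat\pi_\alpha(\omega)|^2\,d\omega\\
&\qquad\le C\prod_i\int_{\R^k}\langle\omega_i\rangle^{-k-1}d\omega_i\le C.
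\end{align*}
So for almost every $\alpha$, $\pi_\alpha$ has a density in the Sobolev space $H^2$. It is supported in the ball of radius $1+\sqrt G$. Plancherel's theorem and the Cauchy--Schwarz inequality give, for every $g\in\R^p$,
\begin{equation}
\E_\alpha\norm{\partial_g^2\pi_\alpha}_{L^1}\le C\norm g^2 .
\label{eq:L1}
\end{equation}

{\it Step 4: a flat direction.} Choose a unit vector $w$ with $\norm{Rw}=s$, and put $\psi(\lambda)=\E\,\Phi_S(L,x+\lambda w)$. Almost every $(L,x)$ satisfies \eqref{eq:trap}, so $\psi''(0)\le-\Lambda$. On the other hand,
\[
L\alpha+x+\lambda w=L^0\alpha+x^0+R^{-1}(\tilde L\alpha+\tilde x+\lambda Rw).
\]
Therefore
\[
\psi(\lambda)=\E_{\alpha,\eta}\int_{S(\alpha,\eta)}\pi_\alpha(y-\lambda Rw)\,dy,
\]
where $S(\alpha,\eta)=\{y:(\alpha,L^0\alpha+x^0+\eta+R^{-1}y)\in S\}$ does not depend on $\lambda$. By \eqref{eq:L1},
\[
|\psi(\lambda)+\psi(-\lambda)-2\psi(0)|\le Cs^2\lambda^2 .
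\]
Hence $\Lambda\le Cs^2$, and \eqref{eq:vols} finishes the proof. $\blacksquare$

{\it Proof of the theorem}: We may assume that $T\ge1$. A {\it move} is a triple $(i,\chi,a)$ with $i\le G$, $\chi\in[-1,1]^d$ and $a\in\R$. It presents $z=z(i,\chi)$ and then $y=o(i,\chi)+\kappa a$. It is {\it consistent} with $\theta$ if $|a-\chi^T\theta_i|<\delta'$. If in addition $\norm\theta\le4$, then $|y-f^\theta(z)|\le\delta$ by Definition \ref{def:groups}.

Let $S_t(\xi)$ be the set of $\theta\in\R^{Gd}$ for which some $t$ moves consistent with $\theta$ cause $t$ misses and leave the estimator in state $\xi$. It is a union of open sets. It suffices to find $\xi$ and $\theta\in S_T(\xi)$ with $\norm\theta\le4$.

There are at most $T2^M$ sets $S_t(\xi)$ with $t<T$. Put $\Lambda=C_1(T2^M)^{2/D}$ with a large constant $C_1\ge1$. By Lemma \ref{lem:trap}, some $L\in\mathcal L$ is trapped at level $\Lambda$ by none of these sets. Fix this $L$.

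For each $j\le p$ there is a pair $(i_j,\chi^j)$ with
\[
(\chi^j)^T\theta_{i_j}=(\zeta-L\alpha)_j .
\]
Indeed, $\chi^j$ consists of a row of $-L_{i_j}$ followed by a coordinate vector. Put $h'=h/\kappa$ and $\tau=(2\Lambda+4)p\,h'^2$. If the constant in \eqref{eq:T} is small enough, then
\[
T\tau\le6pC_1\,T^{1+2/D}\,2^{2M/D}h'^2<1 .
\]
We show by induction that for each $t\le T$ there are $\xi$ and $x$ with
\begin{equation}
\Phi_{S_t(\xi)}(L,x)-\norm x^2\ge1-t\tau .
\label{eq:inv}
\end{equation}
For $t=0$, take the initial state and $x=0$.

Suppose \eqref{eq:inv} holds at $t<T$, and write $\Phi=\Phi_{S_t(\xi)}(L,\cdot)$. Note that $\norm x<1$. Define $\hat x\in\R^p$ so that the prediction at time $t$, in state $\xi$ and at the point $z(i_j,\chi^j)$, is $o(i_j,\chi^j)+\kappa\hat x_j$. Let $\Omega$ be the closed cube with center $\hat x$ and half side $h'$. We claim that there is $x'$ outside the interior of $\Omega$ with
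\begin{equation}
\Phi(x')-\norm{x'}^2\ge\Phi(x)-\norm x^2-\tau .
\label{eq:shift}
\end{equation}
If $x\notin\Omega$, take $x'=x$. Otherwise let $x'$ maximize
\[
\Phi(y)-\norm y^2+(\Lambda/2+1)\norm{y-x}^2
\]
over $y\in\Omega$. We have $\norm{x'-x}^2\le4ph'^2<1$, so $\norm{x'}\le2$. At an interior maximum we would have $\nabla^2\Phi(x')\preceq-\Lambda I$, and $L$ would be trapped. So $x'$ is on the boundary. Comparing the values at $x'$ and $x$ gives \eqref{eq:shift}.

Choose $j$ with $|x'_j-\hat x_j|\ge h'$. At time $t$ and in state $\xi$, the move $(i_j,\chi^j,x'_j)$ causes a miss and leads to some state $\xi'$. This move is consistent with every point $(\alpha,L\alpha+x'+\eta)$, because $|\eta_j|<\delta'$. Any such point that lies in $S_t(\xi)$ therefore lies in $S_{t+1}(\xi')$. So $\Phi_{S_{t+1}(\xi')}(L,x')\ge\Phi(x')$, and \eqref{eq:inv} holds at $t+1$.

At $t=T$, \eqref{eq:inv} gives $\norm x<1$ and $\Phi_{S_T(\xi)}(L,x)>0$. Hence $S_T(\xi)$ contains a point with $\norm\alpha\le1$ and $\norm\zeta\le3$. Its norm is less than 4. $\blacksquare$

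\section*{Appendix C: Proof of Lemma \ref{lem:upper}}

Call the steps from one initialization to the next an {\it epoch}. By Cramer's rule, each replacement of a key multiplies $|\det K|$ by more than 2. The determinant starts at $r^N$. It is at most $N^{N/2}$ in absolute value, since all entries lie in $[0,1]$. So an epoch has at most $T_1$ replacements, and the loop in step 1 ends.

Initially and after each write, $\norm{K^{-1}r\mathbf e_l}_\infty\le2$ for all $l$. The vector $\bar\phi_t-\tilde\phi_t$ is a combination of the blank keys with coefficients in $[0,1]$. Hence, whenever step 2 is used, $\norm{a_t}_\infty\le2+2N$ and so $\gamma\norm{a_t}^2\le1$.

Suppose $f_t=W^T\phi$ throughout an epoch. Then $|y_t-W^T\bar\phi_t|\le h/4$. The ideal values $\mu^*=K^TW$ lie in $[-1,1]^N$ and satisfy $a_t^T\mu^*=W^T\bar\phi_t$. Consider $E=\norm{\mu-\mu^*}^2$, which starts at most $r^2$.

A replacement changes one coordinate of $\mu-\mu^*$. The new coordinate is at most $r$ in size for a blank key, and at most $h/4+r+\Delta\le3r$ otherwise. So $E$ grows by at most $9r^2$.

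In step 2, let $\rho=y_t-\hat y_t$. Then $|\rho|\ge h$ and $|a_t^T(\mu^*-\mu)-\rho|\le|\rho|/4$. Therefore
\[
\norm{\mu+\gamma\rho a_t-\mu^*}^2\le E-\tfrac32\gamma\rho^2+\gamma\rho^2\le E-\tfrac12\gamma h^2 .
\]
Clipping does not increase this quantity, and rounding adds at most $4N\Delta=\gamma h^2/4$. So step 2 lowers $E$ by at least $\gamma h^2/4$. It is used at most $4(1+9T_1)r^2/(\gamma h^2)$ times, and the epoch has at most $T_0$ misses.

It follows that $f_t$ changes within every completed epoch. There are thus at most $J+1$ epochs, each with at most $T_0+1$ misses.

Finally we count the bits. The vector $\tilde\phi_t$ is determined by which of the inequalities
\[
v_j^Tz_t+b_j\ge\sigma^{-1}(lr),\qquad j\le N,\quad 1\le l<1/r,
\]
hold. These define $H<N/r$ halfspaces in $\R^n$, which produce at most $\sum_{i\le n}\binom Hi\le(N/r)^n$ membership patterns. So each key has at most $N+(N/r)^n$ possible values, and can be stored as an index of $n\log(1/r)+C$ bits. Each of the $N$ values, and the counter of misses, takes at most $2\log(1/h)+C$ bits. $\blacksquare$

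\section*{Appendix D: Proofs of Theorems \ref{thm:main} and \ref{thm:hidden}}

{\it Theorem \ref{thm:main}(i).} By \eqref{eq:plant} and \eqref{eq:label}, the difference $y_t-f_t(z_t)$ is $w_t+B^+(w'_{t+1}-Aw'_t)$ plus a rounding error of at most $\delta$. Since $h>\eps/(8\Gamma)$,
\[
|y_t-f_t(z_t)|\le\Gamma'\delta\le h/8 .
\]
So Lemma \ref{lem:upper} applies. The residual $u_t+f_t(z_t)+w_t$ is always at most 3 in size. At a step without a miss it is at most $h+h/8+\delta\le2h$.

Choose $t_\eps\le C\log(1/\eps)$ with $3\sum_{j\ge t_\eps}\norm{A^jB}\le\eps/2$. If none of the $t_\eps$ steps before $t$ is a miss, then $\norm{e_t}\le2h\Gamma+\eps/2\le\eps$. Hence
\begin{equation}
\#\{t:\norm{e_t}>\eps\}\le t_\eps\cdot\#\{\text{misses}\}.
\label{eq:transfer}
\end{equation}

Storing $\bar\phi_t$ and the bounded number $s_t$ takes $(N+1)\log(1/\eps)+C$ bits. For $N\ge4$ and small $\eps$, the total is at most
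\[
nN\log(1/r)+4N\log(1/\eps).
\]
Let $r$ be the least power of two that is at least $\max\{h,\eps^{(\beta-4N)/(nN)}\}$. The controller then fits in $M$ bits. Lemma \ref{lem:upper} and \eqref{eq:transfer} give (i).

{\it The lower bounds.} A controller could try to store information in the plant state. We use the sensor noise to limit this. Let $\mathcal Q$ round to a cubic lattice in $\R^m$ of mesh proportional to $\delta$, with error at most $\delta/\sum_{j\ge0}\norm{A^j}$.

Given an $M$-bit controller, define an estimator with state $(\xi_t,\tilde e_t)$, where $\tilde e_0=0$. It computes $(\xi_{t+1},u_t)=\mathcal C_t(\xi_t,z_t,\tilde e_t)$ and predicts $\hat y_t=-u_t$. It then sets
\[
\tilde e_{t+1}=\mathcal Q\big(A\tilde e_t+B(u_t+y_t)\big),
\]
with $y_t$ clipped to $[-2,2]$. The clipping is inactive on admissible data. The vector $\tilde e_t$ stays in a bounded set, so this estimator has at most
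\[
M'=(\beta+m)\log(1/\eps)+C
\]
bits.

Given admissible data, put $w_t=y_t-f_t(z_t)$ and define $e_t$ by \eqref{eq:plant}. The difference $w'_t=\tilde e_t-e_t$ is driven only by the rounding errors, so $\norm{w'_t}\le\delta$. Thus the data define an admissible run of the closed loop.

Take $h=2(1+\norm A)\eps/\norm B$. A miss at time $t$ gives
\[
\norm{e_{t+1}-Ae_t}=\norm B\,|y_t-\hat y_t|\ge2(1+\norm A)\eps,
\]
and so $\max\{\norm{e_t},\norm{e_{t+1}}\}>\eps$. By Theorem \ref{thm:est}, some run without any change has at least $T/2$ samples outside the band, where
\[
T=\Big\lfloor c\,\big((\kappa/\eps)^D\eps^{\beta+m}\big)^{2/(D+2)}\Big\rfloor .
\]
Lemma \ref{lem:groups}(a) gives $D=D_1$ and $\kappa=c$, which proves Theorem \ref{thm:main}(ii). Lemma \ref{lem:groups}(b) gives $D=D_1$ and $\kappa=c\sqrt\eps$, which proves (iii). Lemma \ref{lem:groups}(c) gives $D=D_2$ and $\kappa=c\sqrt\eps$, which proves the lower bound of Theorem \ref{thm:hidden}.

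For Theorem \ref{thm:main}(iv), note that the estimator started at time $T$ from its current state is again an $M'$-bit estimator. Applying Theorem \ref{thm:est} repeatedly gives an infinite run in which every step is a miss and $f_t$ is constant on consecutive blocks of length $T\ge\tau$.

{\it Corollary \ref{cor}.} For $8N\le\beta\le nN$, the exponent of $1/\eps$ in (i) is at most $2-\beta/(nN)$. The exponent in (ii) is $2-2(\beta+m+2)/(D_1+2)$, where $m+2\le\beta$ and $D_1=\Theta(nN)$. This proves the first claim. The exponent in (i) vanishes at $\beta=(n+4)N$, and the exponent in (iii) is positive for $\beta<D_1/4$. This proves the second.

{\it The upper bound of Theorem \ref{thm:hidden}.} We use the control law of Section \ref{sec:law} with the halving algorithm \cite{lit} as the estimator. On a cube containing $X$, the functions in $\F_2$ are uniformly Lipschitz in the input and in the $(n+2)N$ weights. So there is $\mathcal H\subset\F_2$ with $|\mathcal H|\le(C/h)^{(n+2)N}$ that approximates each of them within $h/8$ on the cube. Round $z_t$ to a grid point $\bar z_t$ of the cube, at a mesh $ch$ so fine that each function changes by at most $h/8$. Round $y_t$ to $\bar y_t$ with error at most $h/8$.

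The estimator stores $(\bar z_t,\bar y_t)$ at each miss. A function in $\mathcal H$ {\it survives} if it fits all stored pairs within $h/2$. The prediction is a median of the values of the survivors at $\bar z_t$. If there is no survivor, the list is cleared.

At a miss, $|\bar y_t-\hat y_t|\ge7h/8$, so at least half of the survivors are removed. The list therefore never has more than $\log|\mathcal H|+1$ entries. If $f_t$ has been constant since the list was last cleared, then its approximant survives, because the four errors add up to at most $h/2$. So each clearing is due to a separate change, and there are at most $(J+1)(\log|\mathcal H|+1)$ misses. By \eqref{eq:transfer}, the settling time is at most $C\log^2(1/\eps)$.

The list, together with $\bar z_t$ and $s_t$, takes
\[
(1+o(1))(n+1)(n+2)N\log^2(1/\eps)
\]
bits. For $n\ge21$ and small $\eps$ this is less than $2n^2N\log^2(1/\eps)$. $\blacksquare$

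\end{document}
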